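\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TT}{\mathcal{T}}

\title{A Short Regret Analysis for Semi-Parametric Thompson Sampling\\ with Graph-Laplacian Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-parametric bandit algorithms center their contexts to remove an unknown, time-varying baseline reward. Choi, Kim, Paik and Paik combined this device with a user graph and bounded the regret of the resulting algorithm, {\sf SemiGraphTS}. We give a short, self-contained proof of their bound, based on two consequences of centering. First, the estimator is an averaged regression on the difference of two independently drawn arms, so one symmetry argument controls its whole stochastic error. Second, the sampled value of the centered arm is nonnegative, and the estimate cancels from its mean, so Markov's inequality bounds the expected regret directly. The resulting bound has explicit constants and saves a logarithmic factor.
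\end{abstract}

\section{Introduction}

A contextual bandit algorithm must learn how rewards depend on contexts while it collects those rewards. Thompson sampling (TS) does so by acting greedily on a random perturbation of its current estimate \citep{AG}. In the semi-parametric model \citep{Greenewald,KWS,KP}, each reward also contains a baseline that is common to all arms and may change arbitrarily over time.

\citet{CKPP} extended this model to many users linked by a graph. Their main theorem is a high-probability regret bound for an algorithm called {\sf SemiGraphTS}. Its proof splits the estimation error into six terms, which are handled by two matrix lemmas and three exponential inequalities, two of them imported. It then truncates the sampled parameter, divides the arms into saturated and unsaturated ones, and compares the probabilities of playing the two kinds.

Our aim is a simpler proof for the same algorithm, with the same tuning and assumptions. The contributions are the following.
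\begin{itemize}
\item We replace the three exponential inequalities with one, proved by exchanging two arms (Lemma~\ref{lem:swap}). The graph then enters through the triangle inequality.
\item We bound the whole expected regret of a round by one application of Markov's inequality (Lemma~\ref{lem:round}). This needs no classification of arms, no tail event for the sample, and no splitting of the regret into optimism and estimation terms.
\item We obtain an explicit bound for every graph, horizon and $\lambda>0$ (Theorem~\ref{thm:regret}). The only non-elementary result used without proof is the Azuma--Hoeffding inequality.
\end{itemize}

\section{Model and problem setting}

There are $n$ users and $N$ arms. In round $t=1,\ldots,T$, the learner sees a user $j_t$ and contexts $b_1(t),\ldots,b_N(t)\in\mathbb{R}^d$. It pulls an arm $a(t)$, whose context we denote by $b_t$, and receives
\begin{equation}\label{eq:model}
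r_t=\nu_{j_t}(t)+b_t^\top\mu_{j_t}+\eta_t .
\end{equation}
The baselines $\nu_j(t)$ and parameters $\mu_j$ are unknown, and $|\nu_j(t)|$, $\|b_i(t)\|$ and $\|\mu_j\|$ are at most one. Users, contexts and baselines may depend on the past.

Let $\F_{t-1}$ contain the past together with the user, contexts and baseline of round $t$, and write $\E_t=\E(\cdot\mid\F_{t-1})$. As in \citet[Appendix B.2]{CKPP}, the error of the pulled arm is conditionally $R$-sub-Gaussian:
\begin{equation}\label{eq:noise}
\E\{e^{c\eta_t}\mid \F_{t-1},a(t)\}\le e^{c^2R^2/2}\qquad\text{for all }c\in\mathbb{R}.
\end{equation}
With $a^*(t)$ an arm maximizing $b_i(t)^\top\mu_{j_t}$, set
\[
regret(t)=(b_{a^*(t)}(t)-b_t)^\top\mu_{j_t}\in[0,2],\qquad R(T)=\sum_{t=1}^T regret(t).
\]
Let $\TT_{j,t}=\{\tau\le t:j_\tau=j\}$ and $T_j=|\TT_{j,T}|$.

The users are the nodes of a known simple graph. Put $w_{jk}=1/\deg(j)$ if $j$ and $k$ are adjacent and $w_{jk}=0$ otherwise, so that $I_n-(w_{jk})$ is the random-walk Laplacian. We use only that $w_{jk}\ge0$ and $\sum_k w_{jk}\le1$. The vector $\Delta_j=\mu_j-\sum_k w_{jk}\mu_k$ measures how much user $j$ differs from its neighbors. We write $\|x\|_A=(x^\top Ax)^{1/2}$, and $A\le B$ means that $B-A$ is positive semi-definite.

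\subsection{Related work}

\paragraph{Estimation in semi-parametric bandits.}
The per-user estimator below is due to \citet{KP}, and \citet{CKPP} adapted its graph correction from \citet{Yang}. The first two of these papers treat the noise, the baseline and the fluctuation of the Gram matrix as separate martingales. Symmetrization by an independent copy is a classical tool for self-normalized sums; see \citet{dlP}, whose results \citet{KWS} brought to this model. Our observation is that the sum of all three martingales can be symmetrized at once. The passage from there to a confidence ellipsoid is the standard method of mixtures \citep{dlP,APS}, which we reproduce.

\paragraph{Regret analyses of Thompson sampling.}
\citet{KP} and \citet{CKPP} follow the saturated-arm argument of \citet{AG}. From that argument we keep only the fact that the optimal arm is overestimated with constant probability. For linear rewards, \citet{AL} dispensed with saturated arms, and \citet{LO} shortened their proof by means of Markov's inequality. The latter is the closest precedent for Lemma~\ref{lem:round}. Both proofs confine the sample to an ellipsoid, which yields the factor $\sqrt d$ but not the alternative $\sqrt{\log N}$ needed here. For generalized linear rewards, \citet{PAJ} bound the optimism term by the Gaussian Poincar\'e and Cantelli inequalities, and treat a sampling-error term separately. With centered contexts, neither the ellipsoid nor a second term is needed. Bounding a round's expected regret by the covariance of the played context follows \citet{KWS}, whose algorithm enforces such a bound by solving a convex program.

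\section{The Algorithm}

Fix $\lambda>0$ and $\delta\in(0,1)$. Define
\[
X_t=b_t-\E_t b_t,\qquad G_t=X_tX_t^\top+\E_t(X_tX_t^\top).
\]
For each user $j$, {\sf SemiGraphTS} uses the quantities
\begin{align*}
B_j(t)&=\lambda I_d+\sum_{\tau\in\TT_{j,t-1}}G_\tau, &
\bar\mu_j(t)&=B_j(t)^{-1}\sum_{\tau\in\TT_{j,t-1}}2X_\tau r_\tau,\\
\Gamma_j(t)&=B_j(t)+\lambda^2\sum_k w_{jk}^2B_k(t)^{-1}, &
\widehat\mu_j(t)&=\bar\mu_j(t)+\lambda B_j(t)^{-1}\sum_k w_{jk}\bar\mu_k(t),
\end{align*}
and the exploration scale
\[
v_j=(4R+12)\sqrt{d\ell}+\sqrt\lambda\,(1+\|\Delta_j\|),\qquad
\ell=\log\{(24T^4/\delta)(1+\lambda^{-1})\}.
\]
In round $t$, with $j=j_t$, it draws a fresh $Z\sim\mathcal N(0,I_d)$ and forms
\[
\widetilde\mu(t)=\widehat\mu_j(t)+v_j\Gamma_j(t)^{-1/2}Z .
\]
It then pulls an arm maximizing $b_i(t)^\top\widetilde\mu(t)$, with ties broken by a fixed rule.

We record two consequences of these definitions. First, since $B_k(t)\ge\lambda I_d$ and $\sum_kw_{jk}^2\le1$, the graph term in $\Gamma_j(t)$ is at most $\lambda I_d$. Hence
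\begin{equation}\label{eq:sandwich}
\lambda I_d\le B_j(t)\le\Gamma_j(t)\le2B_j(t).
\end{equation}
This comparison also underlies Lemma 3 of \citet{CKPP}.

Second, given $\F_{t-1}$, let $b'$ have the same law as $b_t$ and be independent of $(a(t),\eta_t)$. Let $\E'$ average over $b'$ alone, and put $D=b_t-b'$. Then
\begin{equation}\label{eq:pair}
X_t=\E' D,\qquad G_t=\E'(DD^\top).
\end{equation}
Thus $\bar\mu_j(t)$ is a ridge regression of $2r_\tau$ on a difference of two arms, with the squared loss averaged over the unplayed arm. Since $\|D\|\le2$, we have $G_t\le4I_d$. So whenever $B-\lambda I_d$ is a sum of at most $m$ of the matrices $G_\tau$,
\begin{equation}\label{eq:det}
\log\det(B/\lambda)\le d\log(1+4m/\lambda).
\end{equation}

\section{Regret Analysis}

The graph factor of \citet{CKPP} is
\[
\Psi_{j,T}=\sum_{t\in\TT_{j,T}}\|X_t\|_{\Gamma_j(t)^{-1}}\Big/\sum_{t\in\TT_{j,T}}\|X_t\|_{B_j(t)^{-1}},
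\]
where we read $0/0$ as $1$. By \eqref{eq:sandwich}, it lies in $[1/\sqrt2,1]$. Let $\kappa=\min\{\sqrt d,\,2\sqrt{\log(2N)}\}\ge1$.

\begin{theorem}\label{thm:regret}
Under \eqref{eq:model} and \eqref{eq:noise}, with probability at least $1-\delta$, {\sf SemiGraphTS} satisfies
\begin{equation}\label{eq:main}
R(T)\le 92\,\kappa\sum_{j=1}^n\Psi_{j,T}\,v_j\sqrt{d\,T_j\log(e+4T_j/\lambda)} .
\end{equation}
In particular, once $T\ge\max\{n^3,2\}$,
\begin{equation}\label{eq:order}
R(T)\le\sum_{j=1}^nO\Big(\Psi_{j,T}\big\{\sqrt{d\log T_j}+\sqrt\lambda\|\Delta_j\|\big\}
\min\big\{\sqrt{d\log(dT)},\sqrt{\log(NT)}\big\}\sqrt{d\,T_j\log T_j}\Big),
\end{equation}
where the implied constant depends only on $R,\lambda,\delta$, and users with $T_j=0$ are omitted.
\end{theorem}

Display \eqref{eq:order} is the bound in Theorem 1 of \citet{CKPP}. The explicit bound \eqref{eq:main} holds for all $n$ and $T$, and its factor $\kappa$ contains no $\log T$. The threshold on $T$ serves only to rewrite the logarithms as $\log T_j$. Remark~\ref{rem:log} explains why some such condition is unavoidable.

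The first half of the proof is a confidence ellipsoid for the estimator.

\begin{theorem}\label{thm:est}
With probability at least $1-\delta/2$, we have $\|\widehat\mu_j(t)-\mu_j\|_{\Gamma_j(t)}\le2v_j$ for all $j$ and all $t\le T$.
\end{theorem}

It rests on the following lemma about the residual $\xi_t=2X_tr_t-G_t\mu_{j_t}$. Put $\sigma^2=4R^2+16$.

\begin{lemma}\label{lem:swap}
For every $u\in\mathbb{R}^d$, $\ \E_t\exp\{u^\top\xi_t-\tfrac{\sigma^2}{2}u^\top G_tu\}\le1$.
\end{lemma}

\begin{proof}
By \eqref{eq:pair} and \eqref{eq:model},
\[
\xi_t=\E'\{D(2r_t-D^\top\mu_{j_t})\}=\E'\{D(h+2\eta_t)\},\qquad
h=2\nu_{j_t}(t)+(b_t+b')^\top\mu_{j_t}.
\]
Let $x=u^\top D$. Exchanging $b_t$ and $b'$ preserves their conditional joint law, fixes $h$, and changes the sign of $x$. Using Jensen's inequality for $\E'$, then \eqref{eq:noise}, and then this symmetry, we bound the expectation in the lemma by
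\[
\E_t\E'\,e^{x(h+2\eta_t)-(2R^2+8)x^2}\le\E_t\E'\,e^{xh-8x^2}=\E_t\E'\{\cosh(xh)\,e^{-8x^2}\}.
\]
This is at most one, because $|h|\le4$ and $\cosh y\le e^{y^2/2}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:est}]
Fix $1\le s<t\le T$. Let $W$ and $B-\lambda I_d$ be the sums of $\xi_\tau$ and of $G_\tau$ over the rounds $s\le\tau<t$ with $j_\tau=j_s$. Whether round $\tau$ is included is $\F_{\tau-1}$-measurable, so iterating Lemma~\ref{lem:swap} gives
\[
\E\exp\{u^\top W-\tfrac{\sigma^2}{2}u^\top(B-\lambda I_d)u\}\le1 .
\]
Integrating over $u\sim\mathcal N(0,(\sigma^2\lambda)^{-1}I_d)$ and completing the square, we get
\[
\E\big[\det(B/\lambda)^{-1/2}\exp\{\|W\|_{B^{-1}}^2/(2\sigma^2)\}\big]\le1 .
\]
By Markov's inequality and \eqref{eq:det}, outside an event of probability $\delta/(2T^2)$,
\[
\|W\|_{B^{-1}}^2\le\sigma^2\{d\log(1+4T/\lambda)+2\log(2T^2/\delta)\}\le2\sigma^2d\ell=:\beta^2 .
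\]
The last inequality holds because the two logarithms are nonnegative and sum to at most $\ell$. With probability at least $1-\delta/2$, this bound holds for all pairs $(s,t)$. Taking $s$ to be the first visit of user $k$, we find that $W_k(t)=\sum_{\tau\in\TT_{k,t-1}}\xi_\tau$ satisfies $\|W_k(t)\|_{B_k(t)^{-1}}\le\beta$. The same is trivially true if $k$ has not been served before round $t$.

Now suppress $t$ and put $\epsilon_k=\bar\mu_k-\mu_k$. The definitions give
\[
B_k\epsilon_k=W_k-\lambda\mu_k,\qquad
B_j(\widehat\mu_j-\mu_j)=W_j-\lambda\Delta_j+\lambda\sum_kw_{jk}\epsilon_k .
\]
Since $B_k\ge\lambda I_d$, the first identity yields $\sqrt\lambda\|\epsilon_k\|\le\|\epsilon_k\|_{B_k}\le\beta+\sqrt\lambda$. The second then yields
\[
\|\widehat\mu_j-\mu_j\|_{B_j}\le\beta+\sqrt\lambda\|\Delta_j\|+(\beta+\sqrt\lambda)\le\sqrt2\,v_j ,
\]
where we used $2\sigma\le4R+8$. The claim follows from $\Gamma_j\le2B_j$.
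\end{proof}

The second half of the proof bounds $\rho_t=\E_t\,regret(t)$.

\begin{lemma}\label{lem:round}
Let $j=j_t$. On the $\F_{t-1}$-measurable event $\|\widehat\mu_j(t)-\mu_j\|_{\Gamma_j(t)}\le2v_j$,
\[
\rho_t\le45\,\kappa\,v_j\big(\E_t\|X_t\|^2_{\Gamma_j(t)^{-1}}\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Condition on $\F_{t-1}$ and suppress the argument $t$. Let $c_i=b_i(t)-\E_tb_t$ and $s_i=\|c_i\|_{\Gamma_j^{-1}}$, so that $X_t=c_a$ and $\rho_t=c_{a^*}^\top\mu_j$. We can write
\[
c_i^\top\widetilde\mu=c_i^\top\widehat\mu_j+v_js_iz_i ,
\]
where $z_i\sim\mathcal N(0,1)$ is the component of $Z$ along a fixed unit vector (any one, if $s_i=0$).

Consider $Y=X_t^\top\widetilde\mu=\max_ic_i^\top\widetilde\mu$. Since $\E_tX_t=0$, the origin is a convex combination of the $c_i$, so $Y\ge0$ always. If $z_{a^*}\ge2$, then by the Cauchy--Schwarz inequality
\[
Y\ge c_{a^*}^\top\widehat\mu_j+2v_js_{a^*}\ge c_{a^*}^\top\mu_j=\rho_t .
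\]
This event has probability $0.0227\ldots>1/45$. Markov's inequality and $\E_t(X_t^\top\widehat\mu_j)=0$ therefore give
\[
\rho_t/45\le\E_tY=v_j\E_t(s_az_a)\le v_j(\E_ts_a^2)^{1/2}\big(\E_t\max_iz_i^2\big)^{1/2}.
\]
Finally, $\E_t\max_iz_i^2\le\kappa^2$. Indeed, it is at most $\E\|Z\|^2=d$, and by Jensen's inequality it is also at most $4\log\sum_i\E_te^{z_i^2/4}=4\log(\sqrt2N)$.
\end{proof}

It remains to sum over rounds by the usual determinant argument \citep{APS}. This applies path by path, because the conditional covariance of $X_t$ is part of $G_t$.

\begin{proof}[\bf Proof of Theorem \ref{thm:regret}]
Work on the event of Theorem~\ref{thm:est}. For $t\in\TT_{j,T}$, let $q_t=\operatorname{tr}\{B_j(t)^{-1}G_t\}$. By \eqref{eq:sandwich} and $G_t\ge\E_t(X_tX_t^\top)$, we have $q_t\ge\E_t\|X_t\|^2_{\Gamma_j(t)^{-1}}$. Lemma~\ref{lem:round} and the trivial bound $\rho_t\le2\le45\kappa v_j$ give
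\[
\Big(\frac{\rho_t}{45\kappa v_j}\Big)^2\le\min\{1,q_t\}\le2\log(1+q_t)\le2\log\frac{\det B_j(t+1)}{\det B_j(t)} .
\]
The last step is $1+\operatorname{tr}A\le\det(I_d+A)$ for $A=B_j(t)^{-1/2}G_tB_j(t)^{-1/2}\ge0$. The right side telescopes over $\TT_{j,T}$, so the Cauchy--Schwarz inequality and \eqref{eq:det} yield
\[
\sum_{t\in\TT_{j,T}}\rho_t\le64\,\kappa\,v_j\sqrt{d\,T_j\log(1+4T_j/\lambda)} .
\]
By the Azuma--Hoeffding inequality, a sum of $T$ martingale differences bounded by $2$ in absolute value exceeds $y>0$ with probability at most $e^{-y^2/(8T)}$. Hence, outside a further event of probability $\delta/2$,
\[
R(T)-\sum_{t=1}^T\rho_t\le\sqrt{8T\log(2/\delta)}\le\sum_jv_j\sqrt{T_j}.
\]
Adding these bounds and using $65\le92\Psi_{j,T}$ proves \eqref{eq:main}.

For $n=1$ we have $T_1=T$, and \eqref{eq:order} is immediate. Otherwise $T\ge n^3\ge8$. Let $H=\{j:T_j\ge T^{1/3}\}$. The users outside $H$ occupy at most $nT^{1/3}\le T/2$ rounds, so
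\[
\sum_{j\notin H}\sqrt{T_j}\le nT^{1/6}\le\sqrt T\le\sqrt2\sum_{j\in H}\sqrt{T_j}.
\]
Since $\|\Delta_j\|\le2$, the right side of \eqref{eq:main} is therefore $O(\kappa d\log T\sum_{j\in H}\sqrt{T_j})$. For $j\in H$ we have $\log T\le3\log T_j$, and $\Psi_{j,T}\ge1/\sqrt2$ always. This gives \eqref{eq:order}.
\end{proof}

\begin{remark}\label{rem:log}
\citet{CKPP} state \eqref{eq:order} without a threshold on $T$. Their proof carries the factor $\sqrt{d\log T}$ from $v_j$, as \eqref{eq:main} does, and writes it as $\sqrt{d\log T_j}$ only in the last step. If the implied constant may depend on $n$, then Theorem~\ref{thm:regret} gives \eqref{eq:order} for every $T>n$, because for $n<T<n^3$ we have $R(T)\le2n^3$ and some $T_j\ge2$. For $T\le n$ the right side of \eqref{eq:order} can vanish. If the constant is to depend only on $R,\lambda,\delta$, then \eqref{eq:order} is false without a condition relating $T$ and $n$, even when every $T_j$ is large. Appendix~\ref{sec:example} gives an example.
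\end{remark}

\section{Concluding Remarks}

Centering was introduced to remove the baseline, but it also shortens both halves of the regret analysis. It makes the residual an average of terms that are antisymmetric in a pair of arms, apart from the noise. It also makes the sampled optimal value nonnegative. Taking $n=1$, the same proof covers the single-user algorithm of \citet{KP}, run with the exploration scale $v_1$ above.

\appendix
\bigskip
\noindent{\Large\bf Supplementary Material}

\section{Why the form \eqref{eq:order} needs a condition on the horizon}\label{sec:example}

This example supports Remark~\ref{rem:log} and is not used in the proof of Theorem~\ref{thm:regret}.

Take $R=\lambda=1$ and $\delta=1/4$, with zero baselines and zero noise. Serve each of $n=2^d$ users of a connected graph exactly $d^4$ times, so that $T=2^dd^4$. Let the contexts in every round be the $N=2^d$ points of $\{\pm d^{-1/2}\}^d$, and let $\mu_j=d^{-1/2}(1,\ldots,1)^\top$ for all $j$. Then $\Delta_j=0$ and $\log(NT)=O(d)$, so the right side of \eqref{eq:order} is $O(Td^{-1/2}\log d)=o(T)$ as $d\to\infty$.

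The actual regret is linear in $T$. By \eqref{eq:pair}, the diagonal entries of $G_t$ are at most $4/d$. By \eqref{eq:sandwich}, those of $\Gamma=\Gamma_{j_t}(t)$ are at most $2(1+4d^3)\le10d^3$. Also $v_j^2\ge144\,d\log T\ge10d^2$. Hence the $m$-th coordinate of $\widetilde\mu(t)$ has conditional variance
\[
s^2=v_{j_t}^2(\Gamma^{-1})_{mm}\ge v_{j_t}^2/\Gamma_{mm}\ge1/d .
\]
On the event of Theorem~\ref{thm:est}, its conditional mean is at most $d^{-1/2}+2s\le3s$. It is therefore negative with conditional probability at least $p=\PP\{\mathcal N(0,1)>3\}$.

Each negative coordinate adds $2/d$ to $regret(t)$, so $\rho_t\ge2p$ for all $t$ on this event. By the Azuma--Hoeffding inequality, $R(T)\ge2pT-\sqrt{8T\log8}$ with probability at least $3/4$. For large $d$, the bound \eqref{eq:order} therefore cannot hold with probability $3/4$ and a constant depending only on $R,\lambda,\delta$.

\end{document}
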